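# Short Proofs for Selection Bias and Free Exploration in Recommendation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Users choose items partly by their scores, and the scores are computed from the ratings of those who chose. Schmit and Riquelme modeled this loop and showed that scores which track average ratings incur linear regret. We prove their theorem in full, with an explicit constant, by counting misled users. We also revisit their logarithmic regret bound for unbiased feedback. That bound is false under its stated hypotheses, and we give a counterexample. A short second-moment argument proves it, with the original constants, under a margin condition weaker than the property the original proof takes for granted.

## 1 Introduction

An average rating describes the people who chose an item as well as the item itself. For example, a diner with no particular wishes goes to the best-rated restaurant in town, while the runner-up is visited only by people who like its cuisine. The runner-up has the friendlier audience, and its rating may overtake that of the better restaurant.

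Schmit and Riquelme [10] formalized this effect and asked two questions. The first concerns *consistency*: do average ratings eventually lead users to the right choices? The second concerns *efficiency*: if the bias is removed, does variety in taste provide enough exploration? This note gives short answers to both.

### 1.1 Main results

Our main result is a simpler proof of the linear regret theorem [10, Proposition 1], at full strength. The original proof tracks how often each item is ranked first, bounds from both sides the probability that a selected item was ranked first, and obtains a constant by continuity. We count the raters of the two best items directly. The only probabilistic tool is the strong law of large numbers, ties may be broken arbitrarily, and the constant is explicit.

The logarithmic bound [10, Proposition 2] cannot be proved as stated. Under its hypotheses we show that regret is $O(\sqrt T)$ and that the exponent $1/2$ cannot be lowered. The original proof asserts that scores accurate to within half the smallest quality gap cause no regret, which fails for general preferences. We prove the published inequality whenever that assertion holds, and a logarithmic bound for preferences with finite support or bounded densities. One conditional expectation replaces the original sub-Gaussian bound, union bound over time and binomial Chernoff bound. The noise needs only finite variance.

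### 1.2 Related work

Three lines of work are relevant. The first studies *selection effects in ratings*. The closest work is [10], and we know of no other proof of its linear regret theorem. The model and the decisive comparison between the audiences of the two best items come from there. So does the observation that strong private preferences give every item a fixed chance of selection. Besbes and Scarsini [5] and Acemoglu et al. [1] study learning the quality of one product from heterogeneous reviewers.

The second concerns *margin conditions*. That such a condition makes the loss of a plug-in rule quadratic in its estimation error is standard in classification; see Audibert and Tsybakov [3]. Goldenshluger and Zeevi [6] showed that the margin separates logarithmic from polynomial regret in a bandit problem with covariates, and our counterexample is an instance of that phenomenon. Bastani, Bayati and Khosravi [4] combine a margin condition with concentration inequalities to analyze greedy contextual bandits.

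The third is the analysis of *multi-armed bandits*. We exchange a sum over time for a sum over selections, at the price of an inverse selection probability. We know this device from the work of Agrawal and Goyal [2] on Thompson sampling. Hadiji et al. [7] obtain bounded regret when optimal play gives every arm positive probability.

### 1.3 Organization

Section 2 recalls the model. Section 3 treats consistency, Section 4 treats efficiency, and Section 5 concludes. All proofs are in the appendix.

## 2 Modeling users and platform

There are $K\ge2$ items with unknown qualities $Q_1>\dots>Q_K$. User $t=1,2,\dots$ has private preferences $\theta_{it}\sim F_i$, independent across items and users. She sees scores $s_{it}$ computed from earlier feedback and selects
$$a_t\in\arg\max_i\,(s_{it}+\theta_{it}).$$
Unless we say otherwise, ties are broken by any rule that does not look into the future. Her value is $V_t=Q_{a_t}+\theta_{a_tt}+\epsilon_t$, where the noise is i.i.d., independent of the preferences, and has mean zero and variance at most $\sigma^2\in(0,\infty)$. Regret is
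$$r_t=\max_i\,(Q_i+\theta_{it})-(Q_{a_t}+\theta_{a_tt}),\qquad R_T=\sum_{t=1}^T r_t .$$

Let $S_{it}=\{\tau<t:a_\tau=i\}$. Let $\mathcal F_t$ be the history before user $t$ arrives, including the scores she will see.

An item is selected before its noise is revealed. We may therefore draw an i.i.d. noise sequence for each item in advance and use its $n$th term at the item's $n$th selection [9, Section 4.6]. We write $\bar\epsilon_{i,n}$ for the average of the first $n$ terms. Thus $\mathbb E\,\bar\epsilon_{i,n}^{\,2}\le\sigma^2/n$, and $\bar\epsilon_{i,n}\to0$ almost surely.

## 3 Consistency

In this section users report their values. Let $\bar V_{it}$ be the average of $V_\tau$ over $\tau\in S_{it}$, or zero if that set is empty.

**Definition.** Scores are *mean-converging* if, almost surely, $s_{it}-\bar V_{it}\to0$ for every item $i$ with $\liminf_t|S_{it}|/t>0$.

This is the convergence condition of [10], applied path by path as in the proof given there. That paper also requires each score to depend only on time and the item's own ratings, which we do not need.

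**Proposition 1.** *Let all preferences be Bernoulli$(p)$ with $0<p<1$, and put $q=(1-p)^K$ and $\Delta=Q_1-Q_2$. Suppose that*
$$g:=\frac{q}{p+q}-\Delta>0 .$$
*If the scores are mean-converging, then almost surely*
$$\limsup_{t\to\infty}\frac{R_t}{t}\ \ge\ \frac{pqg}{2}\,\min(\Delta,1-\Delta)\ >\ 0 .$$

The idea is that small regret forces nearly everyone to choose correctly, which determines who rates each item. Item 1 must then serve the users who like nothing, so its average is at most about $Q_1+p/(p+q)$. Item 2 serves almost only users who like it, so its average is about $Q_2+1$. The second number exceeds the first by $g$. The users who like nothing therefore stop choosing item 1, and regret cannot have been small.

## 4 Efficiency

Now let $Q_i\in[0,1]$, and suppose that user $t$ reports the unbiased value $Q_{a_t}+\epsilon_t$. The score of an item is its average report clipped to $[0,1]$, or zero before its first selection. Put
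$$e_{it}=|s_{it}-Q_i|,\qquad e_t=\max_i e_{it}\le 1,\qquad \Delta_{\min}=\min_{i\ne j}|Q_i-Q_j| .$$

### 4.1 Formal result

The hypotheses of [10, Proposition 2] are that, for some $\gamma,\gamma'>0$ and every $i$,
$$\mathbb P(\theta_{it}>1)>\gamma',\qquad \mathbb P(\theta_{it}\le0)\ge\gamma. \tag{1}$$
A user with $\theta_{it}>1$ and no other positive preference selects $i$ whatever the scores. So with $C=\gamma'\gamma^{K-1}$,
$$\mathbb P(a_t=i\mid\mathcal F_t)\ge C\qquad\text{for all } i,t. \tag{2}$$
The bound claimed in [10] is
$$\mathbb E R_T\le\Big(\frac{16\sigma^2}{\Delta_{\min}}+\Delta_{\min}\Big)K+\frac{32\alpha\sigma^2K\log(2T/\Delta_{\min})}{\Delta_{\min}^2\,C}, \tag{3}$$
where the proof sets $\alpha=\max\{1,\Delta_{\min}^2/(2\sigma^2)\}$. There the noise is $\sigma$-sub-Gaussian, which implies our variance bound. The proof relies on the assertion
$$r_t=0\quad\text{whenever}\quad e_t<\Delta_{\min}/2. \tag{4}$$
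But preferences can bring two items arbitrarily close for a user even when their qualities are far apart, so (4) does not follow from (1). We use a weaker property.

**Definition.** An instance has *margin* $\delta>0$ if $\mathbb P(r_t>0\mid\mathcal F_t)\le 2e_t/\delta$ almost surely for every $t$.

**Proposition 2.** *If (2) holds with some $C>0$, then for all $T\ge1$,*
$$\mathbb E R_T\le\frac KC\big(2+4\sigma\sqrt T\big).$$
*If the instance also has margin $\delta$, then*
$$\mathbb E R_T\le\frac KC\Big(2+\frac{4\sigma^2\log(2T)}{\delta}\Big).$$

**Corollary 3.**

(a) *Under (2), the bound (3) holds whenever the instance has a margin $\delta\ge\Delta_{\min}^2/4$. In particular it holds whenever (4) does.*

(b) *For Bernoulli$(p)$ preferences with $0<p<1$ and ties broken toward the larger preference, (3) holds with $C=p(1-p)^{K-1}$.*

(c) *Under (2), $\mathbb E R_T=O(\log T)$ if all the $F_i$ have finite support, or if all have bounded densities.*

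Some condition beyond (1) is necessary.

**Proposition 4.** *For each integer $k\ge2$ there is an instance satisfying (1), with $K=2$, $\Delta_{\min}=1/2$ and standard normal noise, in which*
$$\mathbb E R_T=\Omega\big(T^{1/2-1/(2k)}\big).$$
*In particular, (3) fails in this instance for all large $T$.*

### 4.2 Remarks

The two conditions have separate roles. Condition (2) says that an estimate stays on display for at most $1/C$ rounds on average before a new report updates it. The margin says that each of these rounds costs only a multiple of the squared error. After $n$ reports the mean squared error is at most $\sigma^2/n$, so the logarithm is a harmonic sum. There is no need to isolate an initial learning phase.

## 5 Discussion

Neither Proposition 1 nor Proposition 2 requires following the ranking of the items over time. For biased feedback it suffices to know who rates each item when regret is small. For unbiased feedback it suffices to know how long each estimate remains in use.

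We have not optimized the constants, and the dependence on $K$ deserves further study. In particular, $C$ guards against the worst possible scores in every round. Once the scores are accurate, items may be selected far more often than (2) guarantees.

## A Appendix

### Proof of Proposition 1

Put $d=\min(\Delta,1-\Delta)$ and $m=pqg/2$, so that $d>0$ and $0<m<pq<q$. Call a user *misled* if her regret is at least $d$. Call her *indifferent* if all her preferences are $0$, and a *fan* if her preference is $1$ for item 2 and $0$ for all other items. The following users are misled:

1. an indifferent user who does not select item 1, since she loses at least $\Delta$;
2. a fan who does not select item 2, since she loses at least $1-\Delta$;
3. a user who selects item 2 with preference $0$ for it, since she loses at least $\Delta$.

By the strong law, almost surely the indifferent users have frequency $q$, the fans have frequency $p(1-p)^{K-1}\ge pq$, the users with $\theta_{1t}=1$ have frequency $p$, and $\bar\epsilon_{i,n}\to0$ for each $i$. Fix a path on which these facts and mean-convergence hold.

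Suppose that $\limsup_t R_t/t<md$. Then for all large $t$, fewer than $mt$ of the first $t$ users are misled. By 1–3 and the frequencies above, the users in $S_{it}$ are counted as follows, up to $o(t)$:

| | preference $1$ for item $i$ | preference $0$ for item $i$ |
|---|---|---|
| $i=1$ | at most $pt$ | at least $(q-m)t$ |
| $i=2$ | at least $(pq-m)t$ | at most $mt$ |

Both items are thus selected at a linear rate. So for $i=1,2$ and up to $o(1)$, the score $s_{it}$ equals $Q_i$ plus the fraction of $S_{it}$ with preference $1$ for item $i$. Hence
$$\limsup_t s_{1t}\le Q_1+\frac{p}{p+q-m}\le Q_1+\frac{p+m}{p+q}=Q_2+1-g+\frac{m}{p+q}<Q_2+1-\frac g2,$$
while
$$\liminf_t s_{2t}\ge Q_2+\frac{pq-m}{pq}=Q_2+1-\frac g2 .$$
From some time on, then, $s_{2t}>s_{1t}$, and every indifferent user is misled. These users have frequency $q>m$, a contradiction. ∎

### Proof of Proposition 2

The user maximizes $s_{it}+\theta_{it}$, which differs from $Q_i+\theta_{it}$ by at most $e_t$. So $r_t\le2e_t\le2$. Let $f(x)=2x$ for the first bound and $f(x)=\min(2,4x^2/\delta)$ for the second. In either case
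$$\mathbb E[r_t\mid\mathcal F_t]\le 2e_t\,\mathbb P(r_t>0\mid\mathcal F_t)\le f(e_t)\le\sum_i f(e_{it}).$$

At the first selection of item $i$ we have $f(e_{it})\le2$. At its $(n+1)$st selection we have $e_{it}\le|\bar\epsilon_{i,n}|$, because clipping cannot increase the error. Since $e_{it}$ is $\mathcal F_t$-measurable and $f$ is nonnegative and nondecreasing, (2) gives
$$C\,\mathbb E R_T\le\sum_i\mathbb E\sum_{t=1}^T f(e_{it})\,\mathbf 1\{a_t=i\}\le\sum_i\Big(2+\sum_{n=1}^{T-1}\mathbb E f(|\bar\epsilon_{i,n}|)\Big).$$
The last expectation is at most $2\sigma/\sqrt n$ in the first case and $4\sigma^2/(\delta n)$ in the second. Finally, $\sum_{n<T}n^{-1/2}\le2\sqrt T$ and $\sum_{n<T}n^{-1}\le\int_{1/2}^{T}dx/x=\log(2T)$. ∎

### Proof of Corollary 3

(a) We have
$$\frac{32\alpha\sigma^2}{\Delta_{\min}^2}=\max\Big(16,\frac{32\sigma^2}{\Delta_{\min}^2}\Big)\ge 8+\frac{16\sigma^2}{\Delta_{\min}^2}\ge8+\frac{4\sigma^2}{\delta},$$
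and $\log(2T/\Delta_{\min})\ge\log(2T)>1/4$. So the second term of (3) alone exceeds the second bound of Proposition 2. If (4) holds, then $\mathbf 1\{r_t>0\}\le2e_t/\Delta_{\min}$, which gives margin $\Delta_{\min}\ge\Delta_{\min}^2/4$.

(b) Scores lie in $[0,1]$, so under this tie rule every user selects an item for which her preference is largest. This gives (2) with $C=p(1-p)^{K-1}$. Qualities also lie in $[0,1]$, so some item with that same preference is optimal for her. A positive $r_t$ is therefore a difference of two qualities. It follows that $\Delta_{\min}\le r_t\le2e_t$ whenever $r_t>0$, which is (4).

(c) For finite supports, let $\delta$ be the least positive number of the form $(Q_i+x)-(Q_j+y)$ with $x\in\operatorname{supp}F_i$ and $y\in\operatorname{supp}F_j$. (If there is none, regret is zero.) Then $r_t>0$ implies $\delta\le r_t\le2e_t$, so the instance has margin $\delta$.

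For densities bounded by $L$, put $M_i=\max_{j\ne i}(Q_j+\theta_{jt})$. If $a_t=i$ and $r_t>0$, then $Q_i+\theta_{it}\in[M_i-2e_t,M_i)$. Given $\mathcal F_t$ and the other preferences, this has probability at most $2Le_t$. Summing over $i$ gives margin $1/(KL)$. In both cases Proposition 2 applies. ∎

### Proof of Proposition 4

Take $Q_1=1/2$ and $Q_2=0$. Let each preference be $0$, $2$ or $1/2-U^k$, each with probability $1/3$, where $U$ is a fresh uniform variable on $[0,1]$. Then (1) holds with $\gamma=1/3$ and $\gamma'=1/4$.

We first show that for some $\kappa>0$ and all large $t$,
$$\mathbb P\big(s_{1t}\le\tfrac12-t^{-1/2}\big)\ge\kappa. \tag{5}$$
Let $Z_n=n\bar\epsilon_{1,n}$ and $n_0=\lceil t/10\rceil$, and let $\Phi$ be the standard normal distribution function. The event $Z_{n_0}\le-3\sqrt t$ has probability at least $\Phi(-3\sqrt{10})$. By Kolmogorov's maximal inequality, the independent event $\max_{n_0\le n\le t}|Z_n-Z_{n_0}|\le2\sqrt t$ has probability at least $3/4$. So with probability at least $2\kappa:=\frac34\Phi(-3\sqrt{10})$,
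$$\bar\epsilon_{1,n}\le-\sqrt t/n\le-t^{-1/2}\qquad\text{for all } n_0\le n\le t .$$
Users with preferences $(2,0)$ occur with probability $1/9$ and always select item 1. Thus $\mathbb P(|S_{1t}|\ge n_0)\to1$. Since $1/2-t^{-1/2}\ge0$ for $t\ge4$, clipping preserves the bound, and (5) follows.

On the event in (5), consider a user with $\theta_{1t}=0$ and $\theta_{2t}=1/2-U^k$, where $U^k<t^{-1/2}$. Because $s_{2t}\ge0$, she selects item 2 and loses $U^k$. Her preferences are independent of the scores, so for large $t$,
$$\mathbb E r_t\ge\frac\kappa9\int_0^{t^{-1/(2k)}}u^k\,du=\frac{\kappa}{9(k+1)}\,t^{-1/2-1/(2k)} .$$
Summing over $t\le T$ completes the proof. ∎
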